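\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An elementary proof of decay bounds for inverses of diagonally dominant banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boito and Eidelman used quasiseparable LU factorization to bound the lower triangular part of the inverse of a lower band matrix that is strictly diagonally dominant by columns. We prove their theorem by applying one scalar inequality finitely many times along a row of the inverse. No factorization, matrix norm or infinite series is needed. Under the same hypotheses, the argument gives a smaller bound, which is attained for every size, bandwidth and dominance factor.
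\end{abstract}

\section{Introduction}

Inverting a banded matrix usually destroys its sparsity, but the entries of the inverse often become small away from the diagonal. This is expressed by estimates of the form
\begin{equation}\label{general}
|A^{-1}(i,j)|\le K\xi^{|i-j|},\qquad 0<\xi<1,
\end{equation}
in which $K$ and $\xi$ should be explicit and should not deteriorate as the size of $A$ grows.

The classical estimates of Demko, Moss and Smith \cite{DMS84} come from polynomial approximation of $1/x$, and their constants depend on the spectrum of $A$ or of $AA^H$. For diagonally dominant matrices one can work with the entries instead. Nabben \cite{Nabben} did so for tridiagonal matrices. Mikkelsen and Manguoglu \cite{MM08} obtained tight decay rates for the ``spikes'' that arise in the parallel solution of banded, strictly row dominant systems.

Boito and Eidelman \cite{BE25} proved \eqref{general} for $i\ge j$, with $\xi=\mu^{1/r}$ and an explicit $K$, when $A$ is invertible, has lower bandwidth $r$ and is dominant by columns with a factor $0<\mu<1$. The upper triangular part of $A$ may be full. Their proof starts from quasiseparable generators of $A^{-1}$, computed through a structured LU factorization. It then requires the preservation of $\mu$ under elimination, a determinantal bound on the pivots, a description of the generators of inverse Schur complements, Varah's bound \cite{Varah75}, and an estimate for products of companion-type matrices. We know of no other published proof of this statement. However, a much shorter one follows from the standard Neumann series technique (see, e.g., \cite{BL} for its use with banded matrices). We take that as the benchmark for simplicity and write it out for comparison.

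The proof in this note needs neither the generators nor the series. Take a nonzero off-diagonal entry of $A^{-1}$. By the triangle inequality, the same row contains an entry that is at least $1/\mu$ times as large and lies at most $r$ places further to the right. Repeated moves of this kind can only end on the diagonal, and counting them gives the decay rate. The same inequality, used once on the diagonal, gives the optimal constant.

The ingredients are classical. Inspecting a component of largest modulus is the usual proof of the L\'evy--Desplanques theorem \cite{Taussky}, and moving repeatedly to a neighbor of largest modulus is the device behind Brualdi's eigenvalue inclusion theorem \cite{Brualdi}. The closest antecedent is Ostrowski's note \cite{Ostrowski}; see also Price \cite{Price51}. In the present notation, Ostrowski's estimates give
\[
|A^{-1}(i,j)|\le\mu|A^{-1}(i,i)|\quad(j\ne i),\qquad
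|A^{-1}(i,i)|\le\frac1{(1-\mu^2)|A(i,i)|}.
\]
Our contribution is the observation that a single walk proves both these estimates and the theorem of \cite{BE25}, in a sharp form. None of the cited results is assumed in the proof.

Section~\ref{sec:background} fixes the notation. The bounds are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:series} makes the comparison with the Neumann series, Section~\ref{sec:examples} gives examples, including the case of equality, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

Throughout, $A$ is a real or complex $N\times N$ matrix with $N\ge2$, and $r\ge1$ is an integer. Scalar indices range over $1,\dots,N$. We write $e_k$ for the $k$-th column of the identity and use MATLAB notation for submatrices.

\begin{definition}
The matrix $A$ is \emph{lower banded of order $r$} if $A(k,j)=0$ whenever $k>j+r$. For $0<\mu<1$, it is \emph{$\mu$-dominant} (by columns) if
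\begin{equation}\label{dom}
\sum_{k\ne j}|A(k,j)|\le\mu|A(j,j)|,\qquad j=1,\dots,N.
\end{equation}
\end{definition}

For lower banded matrices, \eqref{dom} is exactly the strong dominance condition of \cite{BE25}. An invertible $\mu$-dominant matrix has no zero on its diagonal, since by \eqref{dom} the whole column would then vanish.

The main theorem of \cite{BE25} refers to the \emph{Green block partition} of an $N\times N$ matrix $B$, with $N>r$. Its nonempty blocks are denoted by $B'(i,j)$, where $1\le i\le N-r+1$ and $0\le j\le N-r$. Block row $i\le N-r$ is the scalar row $i$, and block row $N-r+1$ consists of the last $r$ rows. Block column $0$ consists of the first $r$ columns, and block column $j\ge1$ is the scalar column $j+r$. Hence
\begin{equation}\label{blocks}
B'(i,j)\ \text{ is a submatrix of }\ B(i:N,\,1:j+r).
\end{equation}
We write $|B'(i,j)|$ for the largest modulus of an entry of the block, which is the quantity estimated in \cite{BE25}. The matrix $1$-norm is treated in Remark~\ref{rem:norm}.

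\section{Row-wise decay bounds: the main result}\label{sec:main}

The following statement combines Theorems 3.1 and 3.2 of \cite{BE25}.

\begin{theorem}[Boito and Eidelman]\label{thm:BE}
Let $A$ be invertible, lower banded of order $r<N$ and $\mu$-dominant, with $0<\mu<1$. Put
\[
\gamma=\mu^{1/r},\qquad
M=\frac{1+\mu^2}{(1-\mu)(1-\mu^2)\min_k|A(k,k)|}.
\]
Then
\begin{align}
|(A^{-1})'(i,j)|&\le M\gamma^{i-j-r}, && i-j>r,\label{BEblock}\\
|A^{-1}(i,j)|&\le M\gamma^{i-j}, && i\ge j.\label{BEscalar}
\end{align}
\end{theorem}

We obtain it from a sharper estimate, which treats each row of $A^{-1}$ separately and is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:row}
Let $A$ be invertible, lower banded of order $r$ and $\mu$-dominant, with $0<\mu<1$. Then, for $i\ge j$,
\begin{equation}\label{row}
|A^{-1}(i,j)|\le\mu^{\lceil(i-j)/r\rceil}|A^{-1}(i,i)|
\le\frac{\mu^{\lceil(i-j)/r\rceil}}{(1-\mu^2)|A(i,i)|}.
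\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:BE}]
The right-hand side of \eqref{row} is at most $M_0\gamma^{i-j}$, where
\[
M_0=\frac1{(1-\mu^2)\min_k|A(k,k)|}=\frac{1-\mu}{1+\mu^2}\,M<M.
\]
This gives \eqref{BEscalar}. By \eqref{blocks}, every entry $A^{-1}(k,\ell)$ of the block $(A^{-1})'(i,j)$ has $k-\ell\ge i-j-r$, so \eqref{BEblock} follows as well.
\end{proof}

\section{Proof of row-wise decay bounds}\label{sec:proof}

Bandedness and dominance enter through one inequality.

\begin{lemma}\label{lem:step}
Let $A$ be as in Theorem~\ref{thm:row}, and let $x,u$ be row vectors with $xA=u$. For each index $j$ there is an index $j^*\ne j$ with $j^*\le j+r$ and
\begin{equation}\label{step}
|x(j)|\le\frac{|u(j)|}{|A(j,j)|}+\mu\,|x(j^*)|.
\end{equation}
\end{lemma}

\begin{proof}
The $j$-th equation of $xA=u$ reads
\[
x(j)A(j,j)=u(j)-\sum_{k\ne j,\;k\le j+r}x(k)A(k,j).
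\]
Among the indices $k$ in the sum, let $j^*$ maximize $|x(k)|$. By \eqref{dom}, the sum has modulus at most $\mu|A(j,j)|\,|x(j^*)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:row}]
Let $x$ be row $i$ of $A^{-1}$, so that $u=e_i^T$. Start from an index $j\ne i$ with $x(j)\ne0$ and follow the walk
\[
j\to j^*\to j^{**}\to\cdots,
\]
stopping on arrival at $i$. By \eqref{step}, each step multiplies the modulus of the current entry by at least $1/\mu>1$. No index can therefore recur, so the walk reaches $i$ after some number $t\ge1$ of steps, and $|x(j)|\le\mu^t|x(i)|$. A step raises the index by at most $r$, hence $t\ge(i-j)/r$. Thus
\begin{equation}\label{walk}
|x(j)|\le\mu^{\max\{1,\lceil(i-j)/r\rceil\}}|x(i)|,\qquad j\ne i,
\end{equation}
and this is trivially true when $x(j)=0$. The first inequality in \eqref{row} follows.

For the second, use \eqref{step} at $i$ and then \eqref{walk} at $i^*\ne i$:
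\[
|x(i)|\le\frac1{|A(i,i)|}+\mu|x(i^*)|\le\frac1{|A(i,i)|}+\mu^2|x(i)|.\qedhere
\]
\end{proof}

Both theorems are now proved. The rest of this section records two by-products. The first contains the pivot estimate \cite[Lemma 4.3]{BE25}, which is an ingredient of the original proof and here becomes a consequence.

\begin{cor}\label{cor:LU}
Let $A$ be as in Theorem~\ref{thm:row}. Then $A=LR$ with $L$ unit lower triangular and $R$ upper triangular, and for $i\ge j$
\[
|R(i,i)|\ge(1-\mu^2)|A(i,i)|,\qquad |L^{-1}(i,j)|\le\mu^{\lceil(i-j)/r\rceil}.
\]
\end{cor}

\begin{proof}
Each $A_i=A(1:i,1:i)$ is lower banded of order $r$ and $\mu$-dominant, with nonzero diagonal entries. It is invertible, because $yA_i=0$ implies $\max_k|y(k)|\le\mu\max_k|y(k)|$. So the factorization exists. The bounds are trivial for $i=1$. For $i\ge2$, the last row of $A_i^{-1}$ is $L^{-1}(i,1:i)/R(i,i)$, and $L^{-1}(i,i)=1$. Apply \eqref{row} to this row.
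\end{proof}

\begin{remark}\label{rem:norm}\upshape
The bound \eqref{BEblock} also holds if blocks are measured in the induced $1$-norm. Fix scalar indices $i\ge j$ and put $\alpha=\min_k|A(k,k)|$. Let $u(k)=0$ for $k<i$. For $k\ge i$, choose $u(k)$ of modulus one with $u(k)A^{-1}(k,j)=|A^{-1}(k,j)|$. Set $x=uA^{-1}$. At a largest entry of $x$, inequality \eqref{step} gives $\max_k|x(k)|\le1/((1-\mu)\alpha)$. The first $\lceil(i-j)/r\rceil$ steps of the walk from $j$ start at indices smaller than $i$, where $u$ vanishes. Therefore
\[
\sum_{k=i}^N|A^{-1}(k,j)|=x(j)\le\frac{\mu^{\lceil(i-j)/r\rceil}}{(1-\mu)\alpha}\le M\gamma^{i-j},
\]
and the claim follows from \eqref{blocks}.
\end{remark}

\section{Series-based decay bounds}\label{sec:series}

Here is the benchmark argument mentioned in the Introduction, for which we claim no originality. Let $A$ be as in Theorem~\ref{thm:row}, let $D$ be its diagonal part, and put $E=I-AD^{-1}$. The column-sum formula for the induced $1$-norm gives $\|E\|_1\le\mu$, and submultiplicativity gives $\|E^t\|_1\le\mu^t$. So the Neumann series converges and $A^{-1}=D^{-1}\sum_{t\ge0}E^t$. By induction, $E^t$ is lower banded of order $tr$. Summing the tail of the series, we get
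\begin{equation}\label{neumann}
|A^{-1}(i,j)|\le\frac{\mu^{\lceil(i-j)/r\rceil}}{(1-\mu)|A(i,i)|},\qquad i\ge j,
\end{equation}
which also implies Theorem~\ref{thm:BE}.

If these standard facts are quoted without proof, this argument is no longer on the page than that of Section~\ref{sec:proof}. The simplification lies in what has to be known. The walk needs no splitting, operator norm, limit or description of matrix powers. It uses only the triangle inequality and the fact that a row has finitely many entries. It also proves more: the bound \eqref{neumann} exceeds \eqref{row} by the factor $1+\mu$, and so is never attained.

\section{Examples}\label{sec:examples}

{\bf Example 1: equality in the row-wise bound.}
Fix $N\ge2$, $r\ge1$, $0<\mu<1$ and a row index $i$. Define
\[
\pi(j)=\min\{j+r,i\}\quad(j<i),\qquad \pi(j)=j-1\quad(j>i),
\]
and let $\pi(i)$ be either of $i\pm1$ that lies in $\{1,\dots,N\}$. Then $1\le|\pi(j)-j|\le r$ for all $j$, and $\pi(\pi(i))=i$. Let column $j$ of $A$ be $e_j-\mu e_{\pi(j)}$. This matrix has unit diagonal, is $\mu$-dominant, and has both bandwidths at most $r$. It is invertible, as in the proof of Corollary~\ref{cor:LU}.

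Row $i$ of $A^{-1}$ satisfies $x(j)=\mu x(\pi(j))$ for $j\ne i$, and
\[
x(i)=1+\mu x(\pi(i))=1+\mu^2x(i).
\]
Starting from $j\le i$, the map $\pi$ first reaches $i$ after exactly $\lceil(i-j)/r\rceil$ steps. Hence
\[
A^{-1}(i,j)=\frac{\mu^{\lceil(i-j)/r\rceil}}{1-\mu^2},\qquad j=1,\dots,i.
\]
So \eqref{row} cannot be improved at any position $i\ge j$, even for two-sided banded matrices.

\medskip

{\bf Example 2: size of the constants.}
The Toeplitz matrix of \cite[Example 1(a)]{BE25} has three nonzero diagonals on each side of the main one. Its diagonal entries are $6.25$ and its other nonzero entries are $0.25$. Thus $r=3$, $\mu=0.24$, $M\approx0.236$ and $M_0\approx0.170$. The integer exponent in \eqref{row} gives a further gain when $r$ does not divide $i-j$. On the first subdiagonal, \eqref{BEscalar} gives about $0.147$, whereas \eqref{row} gives about $0.041$.

\section{Conclusions}\label{sec:conclusions}

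For invertible lower band matrices that are $\mu$-dominant by columns, the decay theorem of Boito and Eidelman follows from a finite walk along one row of the inverse. In particular:
\begin{itemize}
\item one scalar inequality yields both the rate and the constant;
\item the constant of \cite{BE25} is multiplied by $(1-\mu)/(1+\mu^2)$, and the row-wise bound is optimal in this class;
\item bounds for the pivots and for $L^{-1}$ in the LU factorization follow without analyzing the elimination process.
\end{itemize}
Optimality refers to the class as a whole. For subclasses, such as positive definite banded matrices, spectral estimates like those of \cite{DMS84} can give a better rate.

\end{document}
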